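# The cost of never going back in a Poisson fishing model with diminishing returns

Claude

*Autonomous unpublished manuscript*

**Abstract.** An angler has a ticket for a fixed time and $n$ places at which to fish. The catches at these places are independent compound Poisson processes. Each place has diminishing returns, for example a concave utility of the catch minus a convex cost of time. In the multiple stopping problem the angler visits the places once, in a prescribed order. We compare him with an angler who may move between them as often as he likes.

We prove that one tour earns at least $3/4$ of the unrestricted optimum, whatever the number of places, their order, the distributions and the horizon. This constant cannot be raised to $0.773$. For two places we find the best constant, approximately $0.7779$. If the tour may be made $r$ times, the largest relative loss over all such lakes is $\exp\{-(1+o(1))\sqrt{2r}\}$. For general renewal processes the $3/4$ bound fails.

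## 1 Introduction

The fishing problem asks when to stop collecting rewards that arrive at random moments. It goes back to Starr (1974), and Ferguson (1997) surveys its early history. Karpowicz and Szajowski (2008, 2011) turned it into a problem of dividing time: their angler has a deadline and may change his place or method once. They solve this double stopping problem for renewal processes, single out the Poisson case with concave utilities and convex costs, and point to multiple stopping as the next step.

This formulation forbids returning to a place. The angler must leave the first place before he knows how long the second will be worth fishing. We ask how much this restriction costs, and how quickly the cost disappears when returns are allowed.

The model is as follows. The ticket is valid for a time $T$, and moving is free and instantaneous. Each of the places $1,\dots,n$ has its own clock, which runs only while the angler is there. The mass caught in the first $t$ units of time at place $i$ is $M_i(t)$. The $M_i$ are independent compound Poisson processes, with intensities $\alpha_i$ and nonnegative weights distributed as $X_i$. If the angler spends a total time $t_i$ at place $i$, his payoff is
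$$Z=\sum_{i=1}^n w_i(M_i(t_i),t_i),\qquad w_i(0,0)=0 .$$

Call place $i$ **monotone** if there is a bounded Borel function $h_i(m,t)$, nonincreasing in both arguments, such that
$$w_i(M_i(t),t)-\int_0^t H_i(u)\,du,\qquad H_i(u)=h_i(M_i(u),u), \tag{1}$$
is a right-continuous martingale on $[0,T]$. We call $H_i$ the *rate* of the place.

The main example is a **concave** place. Here $w_i(m,t)=g_i(m)-c_i(t)$, the utility $g_i$ is nondecreasing and concave with $Eg_i(X_i)<\infty$, and the cost $c_i$ is convex and continuously differentiable. By Dynkin's formula,
$$h_i(m,t)=\alpha_iE[g_i(m+X_i)-g_i(m)]-c_i'(t).$$

Our comparisons are prophet inequalities in the sense of Krengel and Sucheston (1978). The closest result we know is that of Oliveira, Singh and Singla (2026). For a divisible resource and independent concave valuations arriving in a fixed order, they obtain the constant $1/2$, which is sharp in that generality. For submodular objectives under a matroid constraint, Asadpour and Nazerzadeh (2016) show that nonadaptive plans earn $1-1/e$ of the adaptive optimum. For Bayesian bandits, policies that never return to an arm were studied by Farias and Madan (2011). Guha and Munagala (2013) guarantee nearly $1/2$ for them in a chosen order and nearly $1/4$ in an imposed order. Repeated rounds of descending prices, which resemble our repeated tours, were studied for indivisible goods by Alaei et al. (2022).

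The Poisson structure gives a better constant because the time for which a place stays above a given rate has an increasing failure rate average. Our one-tour bounds use no other feature of the Poisson process, so they also apply to divisible goods and to airline seat allocation (Corollary 1).

## 2 The optimization problem

A *tour* visits the places in the order $1,\dots,n$. The length of each stay may be zero, and is a stopping time with respect to the observations made so far. Let $V_r$ be the supremum of $EZ$ over strategies with at most $r$ tours and total time at most $T$. Thus $V_1$ is the value of the multiple stopping problem, and for $n=2$ it is the value of the double stopping problem.

Let $V_\infty$ be the supremum of $EZ$ over all allocations with $\sum t_i\le T$ in which each $t_i$ is a stopping time for $M_i$, given the other processes and any independent randomization. Filtrations are right-continuous. Every nonanticipating way of moving between the places gives such an allocation, so $V_r\le V_\infty$.

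**Theorem 1.** *For any number of monotone places, in any prescribed order,*
$$V_1\ge \tfrac34\,V_\infty .$$
*There are three concave places for which $V_1<0.773\,V_\infty$.*

**Theorem 2.** *Let $\beta_2$ be the largest $\beta\in(0,1)$ such that*
$$f_\beta(t):=(1-\beta)t+\beta(1-e^{-t})+\ln(1-\beta+\beta e^{-t})\ge0\quad\text{for all }t>0 .$$
*Then $7/9\le\beta_2<0.778$, and $V_1\ge\beta_2V_\infty$ for any two monotone places. The constant is best possible, even for concave places without costs.*

Let $\varepsilon_r$ be the supremum of $1-V_r/V_\infty$ over all $n$, all $T$ and all monotone places with $V_\infty>0$.

**Theorem 3.**

(i) *As $r\to\infty$, $\ \varepsilon_r=\exp\{-(1+o(1))\sqrt{2r}\}$.*

(ii) *There is an absolute constant $C$ such that, for every large $r$, some two concave places and some horizon satisfy $1-V_r/V_\infty\ge\exp\{-C\sqrt{r\ln r}\}$.*

We first express the problem in terms of the rates. Fix $B>0$ with $h_i\le B$ for all $i$. For $0\le\mu\le B$ put
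$$\tau_i(\mu)=\operatorname{Leb}\{u\in[0,T]:H_i(u)>\mu\},\qquad L(\mu)=\sum_i\tau_i(\mu),\qquad \Pi=\int_0^B T\wedge L(\mu)\,d\mu .$$
Since $H_i$ is nonincreasing, $\tau_i(\mu)$ is the moment at which the rate falls to $\mu$ or below, truncated at $T$.

For a given allocation, let $Y=\sum_i\int_0^{t_i}H_i(u)\,du$, and let $A(\mu)$ be the time spent at rates above $\mu$. Optional sampling in (1) gives $EZ=EY$. Moreover,
$$Y\le\int_0^BA(\mu)\,d\mu,\qquad A(\mu)\le T\wedge L(\mu). \tag{2}$$
Hence $Y\le\Pi$ and $V_\infty\le E\Pi$. Section 5.1 shows that $V_\infty=E\Pi$. This is the familiar principle of always using the place with the highest current rate.

A nonnegative random variable $\tau$ has an *increasing failure rate average* (is IFRA) if
$$P(\tau>s)\ge P(\tau>t)^{s/t}\qquad(0<s<t).$$
Truncation at a constant preserves this property. We use two published results.

* If $M$ is compound Poisson with nonnegative jumps, then $P(M(t)\le x)^{1/t}$ is nonincreasing in $t$ for each $x\ge0$ (Esary, Marshall and Proschan, 1973).
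* A sum of independent IFRA variables is IFRA (Block and Savits, 1976).

**Lemma 1.** *For monotone places, $\tau_i(\mu)$ and $L(\mu)$ are IFRA.*

*Proof.* The set $I_t=\{m\ge0:h_i(m,t)>\mu\}$ is an initial interval of $[0,\infty)$ and decreases with $t$. The first result, with a monotone limit if $I_t$ is not compact, gives for $s<t$
$$P(H_i(s)>\mu)\ge P(M_i(s)\in I_t)\ge P(H_i(t)>\mu)^{s/t}.$$
Taking right limits proves the claim for $\tau_i(\mu)$. The second result gives it for $L(\mu)$. ∎

**Lemma 2.** *Let $\tau$ be a bounded IFRA variable.*

(a) *If $x>0$ and $\xi$ is exponential with $E(x-\xi)^+=E(x-\tau)^+$, then $E(s-\tau)^+\le E(s-\xi)^+$ for all $s\le x$.*

(b) *If $\ell\ge1$, $q\ge e^{-\ell}$ and $P(G)\le q$, then $E[\tau\mathbf 1_G]\le(4\ell+3)\,q\,E\tau$.*

*Proof.* (a) By the IFRA property, $P(\tau>u)-P(\xi>u)$ is nonnegative on an initial interval and negative afterwards. Its integral over $[0,x]$ is zero. Its integral over $[0,s]$ is therefore nonnegative, which is the assertion.

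(b) Let $m=E\tau>0$. Markov's inequality gives $P(\tau>2m)\le1/2$, so $P(\tau>u)\le2^{-u/(2m)}$ for $u\ge2m$. Hence
$$E[\tau\mathbf 1_G]\le4\ell mq+E(\tau-4\ell m)^+\le4\ell mq+3m\,4^{-\ell}.\qquad∎$$

## 3 Construction of the optimal stopping times

Put $p_{n+1}=0$ and $\theta_{n+1}=0$. For $i=n,\dots,1$ define
$$p_i(t)=\int_0^BP\big(\tau_i(\mu)+\theta_{i+1}(\mu)>t\big)\,d\mu\quad(0\le t<T),$$
$$\theta_i(\mu)=\operatorname{Leb}\{t\in[0,T):p_i(t)>\mu\}.$$
The function $p_i$ is nonincreasing and right-continuous, so $\theta_i(\mu)>t$ if and only if $p_i(t)>\mu$. Thus $\theta_i$ is the nonincreasing rearrangement of $T\wedge(\tau_i+\theta_{i+1})$, regarded as a function on $[0,B]\times\Omega$ with the measure $\operatorname{Leb}\otimes P$. In particular, for $t\le T$,
$$y_i(t):=\int_0^tp_i(s)\,ds=\int_0^Bt\wedge\theta_i\,d\mu=\int_0^BE\,[t\wedge(\tau_i+\theta_{i+1})]\,d\mu . \tag{3}$$

The $\theta_i$ play the role of the protection levels of Littlewood (1972) and Brumelle and McGill (1993). The next lemma adapts their rule to our model.

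**Lemma 3.** *We have $V_1=y_1(T)$. An angler who reaches place $i$ with time $t$ left should stay for*
$$\sigma=t\wedge\inf\{u\in(0,t):H_i(u)\le p_{i+1}(t-u)\}.$$

*Proof.* We show by backward induction that $y_i(t)$ is the value of places $i,\dots,n$ with time $t$. For every $s\in[0,t]$,
$$\int_0^sH_i(u)\,du+y_{i+1}(t-s)\le\int_0^B\big[s\wedge\tau_i+(t-s)\wedge\theta_{i+1}\big]d\mu\le\int_0^Bt\wedge(\tau_i+\theta_{i+1})\,d\mu .$$
By independence and (3), it suffices to prove equality at $s=\sigma$.

The first inequality is then an equality because $H_i>0$ on $(0,\sigma)$. In the second, the integrands can differ at $\mu$ only in two cases.

* Suppose $\tau_i(\mu)>\sigma$ and $\theta_{i+1}(\mu)<t-\sigma$. Then $H_i(u)>\mu\ge p_{i+1}(t-u)$ for all $u\in(0,t)$ near $\sigma$, and $\sigma<t$.
* Suppose $\tau_i(\mu)<\sigma$ and $\theta_{i+1}(\mu)>t-\sigma$. Then $H_i(u)\le\mu<p_{i+1}(t-u)$ for some $u\in(0,\sigma)$.

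Both contradict the definition of $\sigma$. ∎

For two places, the first rate is therefore compared with $p_2(T-u)$, the marginal value of time at the second place. The first stopping time displayed in the example of Karpowicz and Szajowski (2008) compares it with zero. The lake in Section 4.2 shows that the term $p_2$ is needed.

## 4 The value of one tour

We follow two functions of $\mu$. For the angler, let $\rho_i=T-\theta_i$. This is the nondecreasing rearrangement of $(\rho_{i+1}-\tau_i)^+$. For his unrestricted competitor, let
$$x_{n+1}(\mu)=T,\qquad x_i(\mu)=E\big(x_{i+1}(\mu)-\tau_i(\mu)\big)^+ .$$
Each $x_i$ is nondecreasing in $\mu$. Independence and Jensen's inequality give $x_1(\mu)\le E(T-L(\mu))^+$ by induction. Therefore
$$V_1=\int_0^B(T-\rho_1)\,d\mu,\qquad E\Pi\le\int_0^B(T-x_1)\,d\mu .$$
To prove $V_1\ge\beta E\Pi$ it is thus enough to show that
$$\int_0^B(\rho_1-\beta x_1)\,d\mu\le(1-\beta)BT. \tag{4}$$

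**Lemma 4.** *If $U$ takes values in $[0,1]$ and is independent of the places, then*
$$\int_0^BE(\rho_i-x_iU)^+d\mu\le\int_0^BE(\rho_{i+1}-\tau_i-x_iU)^+d\mu .$$

*Proof.* For $\rho\ge0$ we have $E(\rho-x_i(\mu)U)^+=\int_0^\rho k_s(\mu)\,ds$, where $k_s(\mu)=P(x_i(\mu)U\le s)$ is nonincreasing in $\mu$.

Fix $s>0$. The functions $\mathbf 1\{\rho_i(\mu)>s\}$ and $P(\rho_{i+1}(\mu)-\tau_i(\mu)>s)$ take values in $[0,1]$ and have the same integral over $[0,B]$. The first is the indicator of a final interval, where $k_s$ is smallest. Its integral against $k_s$ is therefore no larger than that of the second. Now integrate over $s$. ∎

### 4.1 Arbitrary number of places

We look for a variable $U$ for which $E(\rho-xU)^+$ does not increase when a place is added. This is the special-function method known from Burkholder's martingale inequalities. A different potential comparing actual and predicted remaining supply is used by Oliveira, Singh and Singla (2026) against an online benchmark.

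**Lemma 5.** *Let $U$ equal $1$ with probability $1/2$ and otherwise be uniform on $(0,1)$. Let $\tau$ be a bounded IFRA variable independent of $U$. Let $x\ge0$ and $z=E(x-\tau)^+$. Then*
$$E(\rho-\tau-zU)^+\le E(\rho-xU)^+\qquad\text{for all }\rho\ge0 .$$

*Proof.* If $z=0$ then $\tau\ge x$, and if $z=x>0$ then $\tau=0$. Both cases are immediate. Otherwise scale so that $x=1$.

For $\rho\ge1$ the right side has slope $1$ and the left side has slope at most $1$. We may therefore assume $\rho\le1$, where the right side equals $\rho^2/4$. By Lemma 2(a) we may replace $\tau$ by an exponential variable, whose parameter $\lambda$ satisfies
$$z=1-(1-e^{-\lambda})/\lambda .$$
Put
$$F(\rho)=P(\tau+zU\le\rho),\qquad D(\rho)=E(\rho-\tau-zU)^+-\rho^2/4 .$$
Then $D(0)=0$ and $D'(\rho)=F(\rho)-\rho/2$. We must show that $D\le0$ on $[0,1]$.

*The interval $[0,z]$.* Convexity gives $E(\rho-\tau)^+\le\rho z$. Hence $F(\rho)=E(\rho-\tau)^+/(2z)\le\rho/2$, and $D\le0$.

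*Local maxima in $(z,1)$.* For $\rho\ge z$, using $EU=3/4$,
$$F(\rho)=1-e^{-\lambda\rho}Ee^{\lambda zU},\qquad D(\rho)=\rho-\frac{3z}4-\frac{F(\rho)}\lambda-\frac{\rho^2}4 . \tag{5}$$
At a local maximum, $F=\rho/2\le1/2$ and $D''=\lambda(1-F)-1/2\le0$. Hence $\lambda\le1$, and so $z\ge\lambda/2-\lambda^2/6\ge\lambda/3$. Since $1-1/(2\lambda)\le\lambda/2$,
$$D(\rho)=\rho\Big(1-\frac1{2\lambda}\Big)-\frac{\rho^2}4-\frac{3z}4\le\frac{\lambda^2}4-\frac\lambda4\le0 .$$

*The endpoint $\rho=1$.* Put $a=\lambda z=\lambda-1+e^{-\lambda}$. By (5), the inequality $D(1)\le0$ is equivalent to $4Ee^{aU}\le e^\lambda+3$, that is,
$$2e^a+2\,\frac{e^a-1}a\le e^\lambda+3 . \tag{6}$$
For $0\le q\le1$ we have $e^q\le1+q+(e-2)q^2$. Taking $q=e^{-\lambda}\le e^{-a}$ gives
$$e^{a+1}=e^\lambda e^q\le e^\lambda+1+(e-2)e^{-a},$$
and hence $e^\lambda+3-2e^a\ge2+2(e-2)\sinh a$. As $e-2>2/3$, inequality (6) follows from
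$$\frac{e^a-1}a-1=\sum_{k\ge1}\frac{a^k}{(k+1)!}\le\frac23\sinh a .$$
To verify this, bound each even power by $a^{2j}\le a^{2j-1}+a^{2j+1}/4$. The coefficient of $a$ becomes $\frac12+\frac16=\frac23$. For $j\ge2$ the coefficient of $a^{2j-1}/(2j-1)!$ becomes
$$\frac1{2j}+\frac1{2j(2j+1)}+\frac14<\frac23 .\qquad∎$$

*Proof of Theorem 1.* Let $K_i=\int_0^BE(\rho_i-x_iU)^+d\mu$, with $U$ as in Lemma 5. Lemmas 1, 4 and 5 give $K_i\le K_{i+1}$. Consequently
$$\int_0^B\big(\rho_1-\tfrac34x_1\big)d\mu\le K_1\le K_{n+1}=\tfrac14BT,$$
which is (4) with $\beta=3/4$. The second assertion is proved in Example 1 below. ∎

### 4.2 Two places

The examples use two kinds of concave place. Both have unit intensity, unit weights and no cost.

* A *steady place* has $g(m)=m$, so its rate is always $1$.
* A *one-fish place of value $a$* has $g(m)=a(m\wedge1)$. Its rate is $a$ until the first catch and $0$ afterwards.

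If bounded utilities are wanted, replace $m$ by $m\wedge K$ at the steady place and let $K\to\infty$.

*Proof of Theorem 2.* Suppose that $f_\beta\ge0$. For nonnegative $\rho,\tau,x$,
$$(\rho-\tau)^+-\beta(x-\tau)^+\le(\rho-\tau)^+-(\beta x-\tau)^+\le(\rho-\beta x)^+ .$$
This and Lemma 4 with $U\equiv\beta$ give
$$\int_0^B(\rho_1-\beta x_1)\,d\mu\le\int_0^B(\rho_2-\beta x_2)^+d\mu\le\int_0^BE(T-\beta x_2-\tau_2)^+d\mu .$$

We claim that the last integrand is at most $(1-\beta)T$. This is clear if $x_2\in\{0,T\}$. Otherwise, by Lemma 2(a), we may take $\tau_2$ exponential and rescale time so that its mean is $1$. Then
$$s:=T-\beta x_2=(1-\beta)T+\beta(1-e^{-T}),\qquad E(s-\tau_2)^+=s-1+e^{-s}.$$
The claim becomes $e^{-s}\le1-\beta+\beta e^{-T}$, which is $f_\beta(T)\ge0$. This proves (4), and so $V_1\ge\beta V_\infty$.

Conversely, take a steady place followed by a one-fish place of value $a\in(1,e^T]$. Then
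$$V_1=\max_{0\le t\le T}\{T-t+a(1-e^{-t})\}=T+a-1-\ln a .$$
An unrestricted angler starts at the second place and moves after his first catch. He obtains
$$V_\infty=E\Pi=T+(a-1)(1-e^{-T}).$$
For $a=1/(1-\beta+\beta e^{-T})$ these formulas give $V_1-\beta V_\infty=f_\beta(T)$. Hence $V_1\ge\beta V_\infty$ holds for all pairs of places if and only if $f_\beta\ge0$.

It remains to locate $\beta_2$. The choice $a=3$, $T=\ln7$ gives $V_1/V_\infty=0.77790\ldots<0.778$. For $\beta=7/9$, put $q=1-\beta+\beta e^{-t}$. Then $f_\beta'(t)=(q-\frac13)(q-\frac23)/q$. We have $f_\beta(0)=0$, and the only local minimum in $(0,\infty)$ is
$$f_\beta(\ln7)=\tfrac29\ln7+\tfrac23-\ln3=0.00047\ldots>0 .\qquad∎$$

**Example 1 (three places).** Let $T=2$, $b=e^{0.6}/1.6$ and $a=eb$. Take a steady place followed by one-fish places of values $b$ and $a$, in that order. The recursion of Section 3 gives $p_3(t)=ae^{-t}$,
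$$p_2(t)=\begin{cases}ae^{-t},&t<1,\\ b\,t\,e^{1-t},&1\le t<2,\end{cases}$$
and $p_1=\max(1,p_2)$. Since $p_2(1.6)=1$,
$$V_1=a+b-1.225=3.0094\ldots$$
Visiting the places in reverse order gives
$$V_\infty=E\Pi=2+(b-1)(2-4e^{-2})+(a-b)(1-e^{-2})=3.8944\ldots$$
The ratio is less than $0.773$.

**Example 2 (renewal catches).** Let $T=1$. Take a steady place followed by a one-fish place of value $1$, but let the waiting times at the second place be uniform on $[0,1]$. Changing place at time $s$ earns $s+(1-s)=1$ in expectation. Starting at the second place and moving after the first catch earns $3/2$. So Theorems 1 and 2 do not extend to general renewal processes.

The lower bounds on $V_1/E\Pi$ used only that the $H_i$ are independent, bounded and nonincreasing, and that each $\tau_i(\mu)$ is IFRA. Also, $\Pi$ bounds $Y$ even for allocations chosen in hindsight. We have therefore proved the following.

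**Corollary 1.** *Let $T$ units of a divisible good be offered, in a fixed order, to buyers with independent valuations $\int_0^xH_i(u)\,du$ of known distribution, where the $H_i$ are bounded and nonincreasing. Suppose that each buyer's demand $\tau_i(\mu)$ at every price $\mu\ge0$ is IFRA. Then the rule of Lemma 3 earns at least $3/4$ of the expected hindsight optimum, and at least $\beta_2$ of it for two buyers.*

In particular, this covers single-leg seat allocation with divisible capacity, any fares, and any number of successive fare classes with independent IFRA demands $D_i$. Take $H_i(u)$ to be the fare of class $i$ for $u<D_i$ and zero afterwards.

## 5 The value of repeated tours

In this section we prove Theorem 3. We call $\Pi-Y\ge0$ the *loss*.

### 5.1 Construction of the strategy

Rescale time so that $T=1$. Subtracting $\eta t$ from every $h_i(m,t)$ changes each $Y$ by at most $\eta/2$, and $E\Pi$ is recovered as $\eta\downarrow0$. Our bound will not depend on the lake. We may therefore assume that the $H_i$ are strictly decreasing, so that $L(\mu)$ is continuous in $\mu$.

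Fix $\delta\in(0,1/3)$. Put $K=\ln(1/\delta)$ and $\ell=\sqrt{2(1-3\delta)r}$, and let $r$ be large.

The angler uses levels $B=\mu_0\ge\mu_1\ge\cdots$. Before tour $k$ he has spent exactly $\tau_i(\mu_{k-1})$ at each place $i$. Put
$$R_k=1-L(\mu_{k-1}),\qquad a_k=\ell+\ln R_k,\qquad D_k(\mu)=L(\mu)-L(\mu_{k-1}),$$
and write $P_k,E_k$ for conditioning on his observations so far. By the strong Markov property and Lemma 1, $D_k(\mu)$ is IFRA under $P_k$ for $\mu\le\mu_{k-1}$.

If $a_k\le\sqrt\ell$, he quits. Otherwise he chooses the least $\mu_k\in[0,\mu_{k-1}]$ with
$$P_k(D_k(\mu_k)>R_k)\le e^{-a_k}.$$
He then fishes each place until its rate falls to $\mu_k$ or the ticket expires. The tour *fails* if $D_k(\mu_k)>R_k$. If it does not fail and $\mu_k=0$, he stops with zero loss.

Continuity of $D_k$ shows that the least $\mu_k$ exists, and that
$$P_k(D_k(\mu_k)\ge R_k)\ge e^{-a_k}\qquad\text{if }\mu_k>0 . \tag{7}$$

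Before tour $k$ he has accumulated $\int_0^B(1-R_k)\wedge L(\mu)\,d\mu\ge(1-R_k)\Pi$. His final loss is therefore at most
$$\Pi_k:=\int_0^{\mu_{k-1}}R_k\wedge D_k(\mu)\,d\mu\le R_k\Pi .$$
There are three sources of loss.

*Little time is left.* If $a_k\le\sqrt\ell$ for some $k\le r+1$, the loss is at most $e^{\sqrt\ell-\ell}\,\Pi$.

*A tour fails.* Apply Lemma 2(b) to $R_k\wedge D_k(\mu)$ and integrate over $\mu$. The conditional expected loss from failure of tour $k$ is at most
$$(4\ell+3)e^{-a_k}E_k\Pi_k\le(4\ell+3)e^{-\ell}E_k\Pi .$$

*The tours run out.* Let $G$ be the event that $r$ tours are completed without failure, $\mu_r>0$ and $a_{r+1}>\sqrt\ell$. Put
$$\zeta_k=K\wedge\big(a_kD_k(\mu_k)/R_k\big),$$
except that $\zeta_k=K$ if tour $k$ is not made or $\mu_k=0$. We may assume $K\le\sqrt\ell$. Then (7) and the IFRA property give $P_k(\zeta_k>x)\ge e^{-x}$ for $0<x<K$. Hence $E_k\zeta_k\ge1-\delta$.

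On $G$ we have $0<a_{k+1}\le a_k-\zeta_k/a_k$, and so
$$a_{k+1}^2\le a_k^2-2\zeta_k+K^2/\ell .$$
Summing gives $\sum_{k\le r}\zeta_k\le\ell^2/2+rK^2/(2\ell)\le(1-2\delta)r$ on $G$. The Azuma–Hoeffding inequality yields
$$P(G)\le e^{-\delta^2r/(2K^2)}\le e^{-\ell}.$$
By Lemma 2(b), applied to $1\wedge L(\mu)$, we get $E[\Pi\mathbf 1_G]\le(4\ell+3)e^{-\ell}E\Pi$.

Adding the three contributions,
$$E\Pi-V_r\le\big[e^{\sqrt\ell}+(r+1)(4\ell+3)\big]e^{-\ell}\,E\Pi .$$
This proves $V_\infty=E\Pi$. Since $\delta$ is arbitrary, it also proves the upper bound in Theorem 3(i).

### 5.2 Lower bound for many places

Both lower bounds use the following observation about a single outcome.

**Lemma 6.** *Let $\mu\ge0$ and $\gamma,\eta>0$. Suppose the angler spends at most $T-\eta$ at rates above $\mu$. Suppose also that, within the clock intervals $[0,T]$ of the places, he leaves unused at least $\eta$ units of time with rate at least $\mu+\gamma$. Then his loss is at least $\gamma\eta$.*

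*Proof.* For $\mu<\nu<\mu+\gamma$ we have $A(\nu)\le T\wedge L(\nu)-\eta$. Apply (2). ∎

Any bounded Borel $h$ that is nonincreasing in both arguments belongs to a monotone place. Indeed, (1) is a martingale for
$$w(m,t)=E\int_0^Th(M(u),u)\,du-E\int_t^Th(m+M(u-t),u)\,du .$$
It therefore suffices to prescribe the rates.

**The lake.** Let $T=1$ and let $\ell$ be large. Put $q=\lfloor\ell^{1/8}\rfloor$ and $\delta=q^{-1/4}$. Starting from $R_1=1$, define
$$a_j=\ell+\ln R_j,\qquad\lambda_j=a_j/R_j,\qquad u_j=(1+\delta)q/\lambda_j,\qquad R_{j+1}=R_j-qu_j .$$
Continue as long as $a_j\ge\sqrt\ell$, and let $J$ be the last such index. The $\lambda_j=a_je^{\ell-a_j}$ increase with $j$. Since $a_{j+1}=a_j+\ln(1-(1+\delta)q^2/a_j)$, we have $a_j^2-a_{j+1}^2=(2+o(1))q^2$ uniformly in $j\le J$. Hence
$$Jq^2=(\tfrac12+o(1))\,\ell^2 . \tag{8}$$

There are $J$ groups of $q$ places. Places in group $j$ have intensity $\lambda_j$ and unit weights. A *stage* is the waiting period for one of the first $q$ fish at a place. We make a list, treating the groups in the order $1,\dots,J$. For each group we list:

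1. the first stages of its places, in the order opposite to the tour;
2. the second stages in that same order, and so on up to the $q$-th stages;
3. one further entry, called the *filler* of the group.

Assign rates to the entries, starting from $2$ and decreasing by $\gamma=\ell^{-2}$ at each entry. By (8) they lie in $[1,2]$. During a stage, a place has the rate of that stage. After its $q$-th fish, a place of group $j$ has the filler rate while its clock is below $u_j$, and rate $0$ otherwise.

These places are monotone. Each place of group $j$ always supplies at least $u_j$ units of time at or above its filler rate.

Put $\eta_j=\ell^{-3}/\lambda_j$, so that $e^{-a_j}\eta_j\ge\ell^{-4}e^{-\ell}$. Let $G$ be the event that, for every $j$, each stage of group $j$ lasts at least $\eta_j$ and each place of that group yields $q$ fish by clock time $u_j$. A union bound and Chernoff's bound give
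$$P(G)\ge1-\ell^{-1}-\ell^2e^{-\sqrt q/4}\ge\tfrac12 .$$

Fix a strategy with $r\le(J-1)q(q-1)$ tours. Let $\sigma$ be the first catch that completes a stage of some group $k$, of length at least $\eta_k$, while an earlier stage in the list is incomplete.

**If $\sigma<\infty$.** Take the first incomplete stage in the list, and let $j\le k$ be its group. It is the current stage at its place. It lasts for another $u_j+R_k$ units of that place's clock with conditional probability
$$e^{-\lambda_j(u_j+R_k)}\ge e^{-2q-a_k}.$$

Suppose this happens, and let $\mu$ be the rate of the stage completed at $\sigma$. The groups before $k$ are guaranteed to supply $\sum_{i<k}qu_i=1-R_k$ units of time at rates at least $\mu+\gamma$. The prolonged stage supplies at least $R_k$ more, or else fills its whole clock interval. So at least one unit of such time is available.

The angler has already spent $\eta_k$ at rate $\mu$, so Lemma 6 gives a loss of at least $\gamma\eta_k$. The conditional expected loss at $\sigma$ is thus at least $\ell^{-6}e^{-\ell-2q}$.

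**If $G$ occurs and $\sigma=\infty$.** The stages are then completed in the order of the list. Each block of $q$ stages runs against the tour and requires $q-1$ new tours. Hence no stage of group $J$ is completed, and the second stages of that group are untouched. On $G$ the total time with positive rate is at most $1$. Lemma 6 with $\mu=0$ gives a loss of at least $\eta_J\ge\ell^{-4}e^{-\ell}$.

The expected loss is therefore at least $\frac12\ell^{-6}e^{-\ell-2q}=e^{-(1+o(1))\ell}$, while $V_\infty\le2$. By (8) we may take $\ell=(1+o(1))\sqrt{2r}$. This completes the proof of Theorem 3(i). ∎

### 5.3 Lower bound for two places

**The lake.** Let $\ell$ be a large integer, $J=\lceil\ell/\ln\ell\rceil$ and $d_j=\ell^{-5j}$. Both places have the same catch law, with fish of classes $j=1,\dots,J$.

* *Regular* fish of class $j$ have weight $d_j$ and intensity $\ell^j$.
* *Irregular* fish of class $j$ have weight uniform on $(0,d_j)$ and intensity $\ell^{j-1}$.

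The classes up to $j$ have total intensity between $\ell^j$ and $(1+3/\ell)\ell^j$. The classes above $j$ yield mean weight at most $3\ell^{-4j-4}$ per unit of time. By Markov's inequality,
$$P\big(\text{classes above }j\text{ yield more than }d_j/10\text{ in time }5\ell^{1-j}\big)\le150\,\ell^{-3}. \tag{9}$$

Call $M_1$ and $M_2+d_1/2$ the *positions* of the two places. There are no costs. Up to an additive constant, the utility at position $x\le1$ is $(x-x^2/2)/\kappa$, where $\kappa$ is the mean weight caught per unit of time. For $x\ge1$ it is constant. The places are concave, and at a position $x\le1/2$ the rate is $b-x$ for a constant $b\in[0.9,1]$.

**A reference path.** Consider a reference angler without a deadline, who starts at place 1. His path has phases $j=1,\dots,J$, each of $\ell$ *stages*. In phase $j$ a stage ends at the next catch of class at most $j$, and he then changes place. Since the places have the same catch law, his catches form a marked Poisson process with that law.

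Call phase $j$ *successful* if:

1. its first $\ell-1$ stages end with regular fish of class $j$, and its last stage ends with an irregular fish of class $j$;
2. each stage lasts at least $\ell^{-j-2}$, and the phase lasts at most $2\ell^{1-j}$;
3. the fish of classes above $j$ caught in the phase weigh at most $d_j/10$;
4. the last fish puts its place ahead of the other by an amount in $[0.4d_{j+1},0.6d_{j+1}]$.

Suppose the phase begins at the place that is behind, with a gap in $[0.4d_j,0.6d_j]$. This is so for $j=1$ and after a successful phase. Under conditions 1 and 3, each regular fish of class $j$ reverses the order of the places and changes a gap $v$ into $d_j-v$. The gap therefore stays in $[0.3d_j,0.7d_j]$ until the last fish.

Condition 1 has probability at least $e^{-3}/\ell$. Conditions 2 and 3 are independent of it. They hold together with probability $1-O(1/\ell)$, by a union bound, Chebyshev's inequality and (9). Given conditions 1–3, condition 4 has probability $0.2\,\ell^{-5}$. So all phases succeed with probability at least $\ell^{-7J}$.

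In that case the phases $j,\dots,J$ last at most $3\ell^{1-j}$ in total. By the pigeonhole principle we can choose a horizon $T\le3$ such that the event
$$G=\{\text{all phases succeed and the last ends in }(T-\ell^{-J},T]\}$$
has probability at least $\ell^{-8J}/3=e^{-O(\ell)}$.

Number the stages $1,\dots,N$, where $N=\ell J$, and regard them as intervals on the clocks of the two places. Put $\eta=\ell^{-J-2}$. On $G$ every stage lasts at least $\eta$. If stage $k$ belongs to phase $j$, then on $G$:

* the reference angler begins it with at most $4\ell^{1-j}$ time left;
* there is $x_k\le1/4$ such that the positions during stages $1,\dots,k$ are at most $x_k$, and all later positions at both places are at least $x_k+0.3d_j$.

Fix a strategy with $r$ tours, where $2r\le N-4$. Let $\sigma$ be the first catch time at which, for some $j$, the following hold: at most $4\ell^{1-j}$ time is left, one place has position $x\le1/4$, and the angler has spent at least $\eta$ at the other place at positions at least $x+0.3d_j$.

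**If $\sigma<\infty$.** Consider the next $T-\sigma+\eta\le5\ell^{1-j}$ units of the clock of the place at position $x$. This interval lies in $[0,T]$, because that clock shows at most $\sigma-\eta$. With conditional probability at least $\frac12e^{-10\ell}$, it contains no fish of class at most $j$ and the position stays at most $x+0.1d_j$; here we use (9).

At least $\eta$ of this interval remains unused. Lemma 6 with $\mu=b-x-0.3d_j$ then gives a loss of at least $0.2d_J\eta$.

**If $G$ occurs and $\sigma=\infty$.** The angler completes the stages in order. Indeed, at the first violation he would complete a stage $k+1$ while stages $1,\dots,k-1$ are complete and stage $k$ is not. The two properties above would then give $\sigma<\infty$.

He therefore completes at most one stage in each stay, and at most $2r\le N-4$ in all. Stage $N-1$ is untouched. All time with rate above $\mu=b-x_{N-1}-0.3d_J$ lies in stages $1,\dots,N-1$, whose total length is at most $T$. Lemma 6 gives a loss of at least $0.3d_J\eta$.

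The expected loss is thus at least $0.1\,P(G)\,e^{-10\ell}d_J\eta=e^{-O(\ell)}$, while $V_\infty\le3$. For large $r$, the choice $\ell=\lceil2\sqrt{r\ln r}\,\rceil$ gives $N\ge2r+4$. This proves Theorem 3(ii). ∎

## 6 Conclusions

With Poisson catches and diminishing returns, an angler who never goes back loses at most a quarter of the unrestricted value, even when the order of the places is imposed on him. With two places his largest possible loss is $1-\beta_2$, about $22.2\%$. To guarantee a relative loss of at most $\varepsilon$ on every such lake, $(\frac12+o(1))\ln^2(1/\varepsilon)$ tours in the prescribed order are necessary and sufficient.

Two gaps remain. The best constant in Theorem 1 lies between $0.75$ and $0.773$, and we have not determined it. Also, the exact lower bound in Theorem 3(i) uses many places and general monotone payoffs. For two concave places, the upper and lower bounds differ by a factor of order $\sqrt{\ln r}$ in the exponent.
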